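# Worst-case underestimation of prediction errors in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean of a Gaussian process is learned from data, the predictive variance falls short of the hybrid Cramér–Rao bound on the mean square error (MSE). This paper studies how large the relative shortfall can be, over all placements of the inputs, for a constant mean and the squared-exponential covariance. On the line, with $N$ noise-free observations, it never exceeds 4, and its worst case is of exact order $N^{-1/2}$. In two or more dimensions the worst case grows without bound. Sampling on a suitable convex curve drives the predictive variance to zero throughout the plane, although no predictor is consistent off the curve. Both results extend to noisy data. The one-dimensional result follows from a new inequality that bounds the integrated absolute posterior covariance by the predictive standard deviation, for every design.

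## 1 Introduction

Suppose that a function $f$ on $\mathbb R^d$ is to be predicted at a test point $x_\star$ from the observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where $f$ is a Gaussian process (GP) and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ errors. Error bars are usually computed from the predictive variance, which treats the model as known. Wågberg et al. (2017) showed that learning the model adds an explicit term to it. The sum is the hybrid Cramér–Rao bound (HCRB). The added term is present even when the mean is just an unknown constant, and in their examples it matters most away from the data.

Their formula evaluates the gap for a given set of inputs, but it does not reveal how bad the gap can get. Can the usual error bars be too short by an arbitrary factor? Does the factor approach one as data accumulate, wherever the inputs fall? Such design-free guarantees are needed when the inputs are clustered, or when the test point lies far from them.

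We answer both questions for the first synthetic model of that paper, a constant mean with squared-exponential (SE) covariance. The answer depends on the dimension. On the line the gap is uniformly bounded, and it closes uniformly in $x_\star$ exactly when the effective degrees of freedom diverge. In the plane it can diverge as data are added. We also show that Matérn covariances have no such dependence on the dimension.

## 2 Problem formulation and related work

Let $f\sim\mathcal{GP}(\alpha,k)$, where the constant $\alpha$ is unknown and

$$k(x,x')=e^{-\|x-x'\|^2/2}.$$

Any signal variance and length scale reduce to this case, with $\sigma^2$ the noise-to-signal ratio. Write $\mathbf K=\{k(x_i,x_j)\}$, $\mathbf k_\star=\{k(x_i,x_\star)\}$, $\boldsymbol\Sigma=\mathbf K+\sigma^2\mathbf I$ and $\mathbf w=\boldsymbol\Sigma^{-1}\mathbf k_\star$. The bound of Wågberg et al. (2017) is

$$\mathrm{HCRB}=\sigma^2_{\star|y}+\frac{g^2}{M},\qquad \sigma^2_{\star|y}=1-\mathbf k_\star^\top\mathbf w,\quad g=1-\mathbf 1^\top\mathbf w,\quad M=\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1. \tag{2}$$

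It equals the MSE of ordinary kriging with known covariance. Our object is the *relative gap*

$$\Delta(x_\star)=\frac{\mathrm{HCRB}}{\sigma^2_{\star|y}}-1=\frac{g^2}{M\sigma^2_{\star|y}}.$$

When $\sigma^2=0$, the points $x_1,\dots,x_N,x_\star$ are assumed distinct. The effective number of degrees of freedom is $D=\operatorname{tr}(\mathbf K\boldsymbol\Sigma^{-1})$, which equals $N$ without noise. The posterior covariance between $f(t)$ and $f(x_\star)$ is

$$c(t)=k(t,x_\star)-\sum_i w_ik(t,x_i),\qquad\text{so that}\qquad g=(2\pi)^{-d/2}\int c(t)\,dt. \tag{3}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It consists of the functions

$$u(x)=e^{-\|x\|^2/2}\,U(x),\qquad U(z)=\sum_\gamma a_\gamma\frac{z^\gamma}{\sqrt{\gamma!}},\qquad \|u\|^2=\sum_\gamma a_\gamma^2<\infty, \tag{4}$$

where $\gamma$ ranges over multi-indices (Steinwart et al., 2006). The function $U$ is entire and satisfies $|U(z)|\le\|u\|e^{\|z\|^2/2}$. The norm is invariant under translations and rotations, and every $u\in\mathcal H$ vanishes at infinity.

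We will use the identities

$$\sigma^2_{\star|y}=\|c\|^2+\sigma^2\|\mathbf w\|^2,\qquad M=\sup_{\mathbf v\neq0}\frac{(\mathbf 1^\top\mathbf v)^2}{\mathbf v^\top\boldsymbol\Sigma\mathbf v}\ge\frac1{1+\sigma^2}. \tag{5}$$

Without noise, $M$ is also the least squared norm of a function in $\mathcal H$ that equals 1 at all inputs.

A first bound follows from an inequality of Vybíral (2020), whose short proof we include.

**Result 1.** *Let $\sigma^2=0$. In any dimension, $M\le N$ and $\Delta\le N$.*

*Proof.* Since $\sqrt k$ is again an SE covariance, $K_{ij}=(\mathbf e_i^\top\mathbf e_j)^2$ for some unit vectors $\mathbf e_i\in\mathbb R^N$. The matrix $\sum_iv_i\mathbf e_i\mathbf e_i^\top$ has trace $\mathbf 1^\top\mathbf v$ and squared Frobenius norm $\mathbf v^\top\mathbf K\mathbf v$. Hence $(\mathbf 1^\top\mathbf v)^2\le N\mathbf v^\top\mathbf K\mathbf v$, that is, $M\le N$.

By block inversion, adding $x_\star$ to the inputs changes $M$ to $M(1+\Delta)$. Thus $M(1+\Delta)\le N+1$, and $M\ge1$ gives the claim. ∎

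**Example 1.** Place $N\ge2$ noise-free inputs at the vertices of a regular simplex in $\mathbb R^{N-1}$, at distance $r$ from its centre $x_\star$. The rows of $\mathbf K$ have the common average

$$\kappa=\frac{1+(N-1)e^{-r^2N/(N-1)}}N=1-r^2+\frac{Nr^4}{2(N-1)}+O(r^6).$$

Therefore $M=1/\kappa$, $g=1-e^{-r^2/2}/\kappa$ and $\sigma^2_{\star|y}=1-e^{-r^2}/\kappa$. As $r\to0$ we obtain $\Delta\to(N-1)/2$. Result 1 thus has the right order when the dimension may grow with $N$.

The classical theory of the gap assumes that the mean belongs to the Hilbert space of the kernel. In that case, misspecifying the mean is asymptotically harmless under infill sampling (Stein, 1999). Kirchner and Bolin (2022) showed that the assumption is necessary for asymptotic optimality uniformly over all linear functionals. Design-based bounds on the added term use it as well (Haaland et al., 2018).

For the SE covariance the assumption fails, since no nonzero constant belongs to $\mathcal H$, even after restriction to an open set (Steinwart et al., 2006; Dette and Zhigljavsky, 2021). The usual estimate $|g|\le\|1\|\,\sigma_{\star|y}$ is then empty.

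For arbitrary inputs in a fixed interval, Yarotsky (2013) proved that SE interpolation of sufficiently analytic functions converges exponentially. Karvonen and Suzuki (2022) and Karvonen and Oates (2026) bound the predictive variance itself. These results treat the numerator and the denominator of $\Delta$ separately. Both can be super-exponentially small, and we know of no earlier bound on their ratio that is uniform over designs. Our aim is to obtain such a bound, or to rule it out, in each fixed dimension.

## 3 Size of the gap on the line

**Result 2.** *Let $d=1$. For all inputs, all $x_\star$ and all $\sigma^2\ge0$,*

$$\boxed{\;\frac1{\sqrt{2\pi}}\int_{\mathbb R}|c(t)|\,dt\le290\,\sigma_{\star|y}.\;} \tag{6}$$

*Furthermore,*

$$\frac1M\le\sup_{x_\star}\Delta(x_\star)\le\min\Big\{\frac{290^2}M,\;4+1.4\sigma^2\Big\} \tag{7}$$

*and*

$$\frac{D}{17\sqrt{1+D}}\le M\le D. \tag{8}$$

**Remarks:** First, (6) and (3) give $|g|\le290\,\sigma_{\star|y}$. In point prediction, the constant function therefore behaves as though it had a finite norm in $\mathcal H$. No separation, density or boundedness of the inputs is required.

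Second, along any sequence of designs, $\Delta\to0$ uniformly in $x_\star$ if and only if $D\to\infty$. Without noise, $\Delta=O(N^{-1/2})$, and Section 5.1 shows that this order is attained. For every $N$, noise-free error bars are too short by a factor of at most $\sqrt5$.

Third, the constants do not depend on the length scale. The result therefore also applies when learned hyperparameters are inserted into both terms of (2).

*Proof.* We prove (6) here for $\sigma^2=0$. The lower bound in (7) follows by letting $x_\star\to\infty$, and the first upper bound follows from (6). Appendix A proves the remaining noise-free claims, and Appendix B extends everything to $\sigma^2>0$.

Put $F=c/\sigma_{\star|y}$. This function has unit norm in $\mathcal H$ and vanishes at the inputs. We will bound the length of its level sets.

*Step 1: Gaussian determinants.* For increasing vectors $\mathbf a,\mathbf z\in\mathbb R^n$, let $G(\mathbf a,\mathbf z)=\det\{k(a_i,z_j)\}$. The theorem of Karlin and McGregor (1959) states that

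$$G(\mathbf a,\mathbf z)=e^{-\|\mathbf a-\mathbf z\|^2/2}\,\Pi(\mathbf a,\mathbf z), \tag{9}$$

where $\Pi$ is the probability that independent Brownian bridges from $a_i$ to $z_i$ on $[0,1]$ do not meet. Set $\Pi=0$ when $\mathbf z$ is not increasing.

We need two properties of $\Pi$. It can only increase when one bridge is removed. It is also log-concave in $\mathbf z$. Indeed, each bridge is a straight line plus a standard bridge, the event of not meeting is jointly convex in $\mathbf z$ and the standard bridges, and Gaussian measures are log-concave (Borell, 1974).

Let $\phi(s)=(2/\pi)^{1/4}e^{-s^2}$, so that $k(x,x')=\int\phi(x-z)\phi(x'-z)\,dz$. Define

$$\Psi_{\mathbf a}(\mathbf z)=\Pi(\sqrt2\,\mathbf a,\sqrt2\,\mathbf z)\prod_i\phi(a_i-z_i).$$

By (9), this equals $\det\{\phi(a_i-z_j)\}$ for increasing $\mathbf z$, and it is zero otherwise. The Cauchy–Binet formula gives

$$\int\Psi_{\mathbf a}\Psi_{\mathbf a'}\,d\mathbf z=G(\mathbf a,\mathbf a').$$

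In particular, $p_{\mathbf a}=\Psi_{\mathbf a}^2/G(\mathbf a,\mathbf a)$ is a probability density. It has the form $e^{-2\|\mathbf z\|^2}$ times a log-concave function.

Any density of this form has covariance at most $\mathbf I/4$ (Brascamp and Lieb, 1976), and its exponential tilts have the same form. If it has mean $\boldsymbol\mu$, it follows that $\mathbb E\,e^{\mathbf v^\top(\mathbf z-\boldsymbol\mu)}\le e^{\|\mathbf v\|^2/8}$. For two such densities $p$ and $q$, the Cauchy–Schwarz inequality with $\mathbf v=2(\boldsymbol\mu_q-\boldsymbol\mu_p)$ yields

$$\int\sqrt{pq}\le\big(\mathbb E_pe^{\mathbf v^\top\mathbf z}\;\mathbb E_qe^{-\mathbf v^\top\mathbf z}\big)^{1/2}\le e^{-\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2/2}. \tag{10}$$

*Step 2: a pointwise bound.* Let $X$ be the increasing vector of inputs. For $t$ not an input, let $X_t$ be the increasing vector obtained by inserting $t$, and let $b=b(t)$ be the position of $t$ in it. Write $X_\star=X_{x_\star}$. Schur's determinant formula gives $|c(t)|=G(X_\star,X_t)/G(X,X)$ and $\sigma^2_{\star|y}=G(X_\star,X_\star)/G(X,X)$. Hence

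$$|F(t)|=\frac{G(X_\star,X_t)}{\sqrt{G(X_\star,X_\star)\,G(X,X)}}. \tag{11}$$

Removing the bridge with index $b$ shows that $\Psi_{X_t}(\mathbf z)\le\phi(t-z_b)\Psi_X(\mathbf z^{-b})$, where $\mathbf z^{-b}$ omits the coordinate $z_b$. Consequently,

$$|F(t)|\le\int\sqrt{p_{X_\star}\,q},\qquad q(\mathbf z)=\phi(t-z_b)^2\,p_X(\mathbf z^{-b}).$$

Let $\boldsymbol\zeta\in\mathbb R^{N+1}$ and $\boldsymbol\eta\in\mathbb R^N$ be the means of $p_{X_\star}$ and $p_X$. Neither depends on $t$, and $\boldsymbol\zeta$ is increasing. The density $q$ has the form required in (10), and its mean is $\boldsymbol\eta$ with $t$ inserted at position $b$. Therefore

$$|F(t)|\le\exp\Big(-\frac{(t-\zeta_b)^2+\Lambda_b}2\Big),\qquad \Lambda_b=\sum_{i<b}(\zeta_i-\eta_i)^2+\sum_{i=b}^N(\zeta_{i+1}-\eta_i)^2. \tag{12}$$

If $b\le i<b'$, then $\Lambda_b$ contains $(\zeta_{i+1}-\eta_i)^2$ and $\Lambda_{b'}$ contains $(\zeta_i-\eta_i)^2$. Adding these terms eliminates $\boldsymbol\eta$:

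$$\Lambda_b+\Lambda_{b'}\ge\frac12\sum_{b\le i<b'}(\zeta_{i+1}-\zeta_i)^2. \tag{13}$$

*Step 3: counting zeros.* Suppose that $h$ is entire, $h(t_0)\ne0$, and $|h(t_0+z)e^{z^2/2}|\le Be^{|z|^2/2}$ for all complex $z$. Jensen's formula on the circle of radius $\sqrt e\,R$ gives

$$\#\{\text{zeros of }h\text{ within distance }R\text{ of }t_0\}\le eR^2+2\log\frac B{|h(t_0)|}. \tag{14}$$

By (4) and translation invariance, any $h\in\mathcal H$ satisfies the growth condition at every real $t_0$, with $B=\|h\|$.

*Step 4: the level sets.* Fix $\ell>0$ and suppose that the compact set $\Omega_\ell=\{t:|F(t)|\ge e^{-\ell^2/2}\}$ is nonempty. Let $t_1$ be its smallest point. Let $t_{j+1}$ be its smallest point in $[t_j+4\ell,\infty)$, for as long as there is one. This produces $t_1<\dots<t_J$, and $|\Omega_\ell|\le4\ell J$.

Put $b_j=b(t_j)$. By (12),

$$|t_j-\zeta_{b_j}|\le\ell\qquad\text{and}\qquad\Lambda_{b_j}\le\ell^2.$$

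Consider two consecutive points, at distance $R=t_{j+1}-t_j\ge4\ell$. Then $\zeta_{b_{j+1}}-\zeta_{b_j}\ge R-2\ell\ge R/2$. There are $b_{j+1}-b_j$ inputs between the two points, and all are zeros of $F$. Applying (14) at $t_j$ gives $b_{j+1}-b_j\le eR^2+\ell^2\le3R^2$. By the Cauchy–Schwarz inequality,

$$\sum_{b_j\le i<b_{j+1}}(\zeta_{i+1}-\zeta_i)^2\ge\frac{(R/2)^2}{3R^2}=\frac1{12}.$$

The distance $R$ has cancelled. Summing over $j$ and using (13), we obtain

$$2\ell^2\ge\Lambda_{b_1}+\Lambda_{b_J}\ge\frac{J-1}{24}.$$

Thus $|\Omega_\ell|\le4\ell(1+48\ell^2)$. Since $|F|\le1$,

$$\int|F|=\int_0^\infty|\Omega_\ell|\,\ell e^{-\ell^2/2}\,d\ell\le\int_0^\infty(4\ell^2+192\ell^4)e^{-\ell^2/2}\,d\ell=290\sqrt{2\pi}.$$

This is (6). ∎

## 4 Size of the gap in two or more dimensions

The proof above uses the ordering of the line. Its conclusion fails as soon as there is a second input variable.

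**Result 3.** *Let $d\ge2$ and $0<\epsilon<1$. There is a function $u\in\mathcal H$ with $\|u-k(\cdot,0)\|\le\epsilon$ and the following properties. The set $\Gamma=\{u=1\}$ is the real-analytic boundary of a convex body contained in the ball of radius $\epsilon$. For any $\sigma^2\ge0$, any input sequence that lies in $\Gamma$ and is dense in it, and every $x_\star\notin\Gamma$,*

$$\boxed{\;\sigma^2_{\star|y}\to0\qquad\text{while}\qquad\mathrm{HCRB}\to\frac{(1-u(x_\star))^2}{\|u\|^2}>0.\;} \tag{15}$$

*In addition, every sequence of predictors, biased or not, satisfies*

$$\liminf_{N\to\infty}\;\max_{\alpha=\pm1}\mathrm{MSE}\ge2\Phi(-\|u\|)\,(1-u(x_\star))^2, \tag{16}$$

*where $\Phi$ is the standard normal distribution function.*

**Remarks:** First, for small $\epsilon$ and distant $x_\star$, the limiting HCRB is close to the prior variance of $f(x_\star)$. The usual error bars nevertheless shrink to zero.

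Second, it is known that the SE predictive variance can vanish away from the data (Vazquez and Bect, 2010). Here it vanishes everywhere while the information $M$ about the mean stays bounded. The shape of $\Gamma$ matters. On a sphere of radius $r$ the effect does not occur, because $(\|x\|^2-r^2)e^{-\|x\|^2/2}$ belongs to $\mathcal H$ and vanishes there.

Third, when $\sigma^2>0$, the proof shows that $\Delta\to\infty$ even if finitely many inputs lie off $\Gamma$. Alternating such inputs with long runs on $\Gamma$ produces a sequence that is dense in $\mathbb R^d$ and has $\limsup\Delta(x_\star)=\infty$ at a prescribed $x_\star\notin\Gamma$.

*Proof.* In Steps 1–3, $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$.

*Step 1: construction.* Take a large even integer $n$, put $n_j=n^j$, and define

$$A(z)=a_0+\sum_{j\ge1}\frac{z^{n_j}}{n_j\sqrt{n_j!}},\qquad u(x)=A(s)\,e^{-\|x\|^2/2}.$$

Choose $a_0>1$ close to 1 so that all zeros of $A$ are simple. This excludes only countably many values.

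By (4), $\|u-k(\cdot,0)\|^2=(a_0-1)^2+\sum_jn_j^{-2}$, which can be made arbitrarily small. Then $\{u\ge1\}$ lies in the ball of radius $\epsilon$. Also $A\to1$ locally uniformly with its derivatives, so $\log u$ has a negative definite Hessian on the unit ball. Since $u(0)>1$, the set $\Gamma$ has the stated form.

Put $r_j=\sqrt{n_j}$, and let $\xi$ be a Poisson variable with mean $n_j$. On the circle $|z|=r_j$, the $j$th term of $A$ has modulus

$$n_j^{-1}e^{r_j^2/2}\,\mathbb P(\xi=n_j)^{1/2}\asymp r_j^{-5/2}e^{r_j^2/2}.$$

By the Cauchy–Schwarz inequality, the other terms together contribute at most $\|u\|e^{r_j^2/2}\,\mathbb P(|\xi-n_j|\ge n_j/2)^{1/2}$. This probability is exponentially small in $n_j$. Hence, for large $j$,

$$|A(z)|\ge r_j^{-3}e^{r_j^2/2}\qquad(|z|=r_j). \tag{17}$$

Rouché's theorem also shows that $A$ has zeros.

*Step 2: analytic continuation.* Let $v\in\mathcal H$ vanish on $\Gamma$. We claim that $v=0$. By restricting to each plane through the first coordinate axis, we may assume $d=2$.

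Let $V$ be the entire function associated with $v$ in (4). Write $V(z,z')=V_0(z,z'^2)+z'V_1(z,z'^2)$, with $V_0$ and $V_1$ entire. For real $z$ near zero, the two distinct points $\big(z,\pm\sqrt{2\log A(z)-z^2}\big)$ lie on $\Gamma$. Therefore

$$V_i\big(z,\,2\log A(z)-z^2\big)=0,\qquad i=0,1.$$

These identities continue along every path that avoids the zeros of $A$. Winding around a simple zero reaches every branch of the logarithm. It follows that

$$V(z,z')=0\qquad\text{whenever}\qquad A(z)=e^{(z^2+z'^2)/2}. \tag{18}$$

*Step 3: uniqueness.* For $|\omega|=1$, choose $z'$ with $e^{z'^2/2}=\omega$, and put $A_\omega(z)=A(z)-\omega e^{z^2/2}$. The zeros of $A_\omega$ are simple unless $\omega$ is one of the countably many critical values of $A(z)e^{-z^2/2}$. For all other $\omega$, (18) shows that $Q=V(\cdot,z')/A_\omega$ is entire.

Let $B=\|u\|+1$, and define

$$\delta_\omega(r)=\frac1{2\pi}\int_0^{2\pi}\log\frac{Be^{r^2/2}}{|A_\omega(re^{i\theta})|}\,d\theta.$$

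The integrand is nonnegative. The average of $\log|A_\omega(z)|$ over $\omega$ is at least $\log|A(z)|$. By (17), the average of $\delta_\omega(r_j)$ is therefore at most $\log B+3\log r_j$. Fatou's lemma shows that, for almost every $\omega$, we have $\delta_\omega(r_j)=O(\log r_j)$ along a subsequence.

Fix such an $\omega$. Since $|V(z,z')|\le\|v\|e^{(|z|^2+|z'|^2)/2}$, the mean of $\log^+|Q|$ on $|z|=r$ is at most $\delta_\omega(r)+O(1)$. By the Poisson inequality, $\log|Q|$ is at most three times this mean on $|z|\le r/2$. Cauchy's estimates along the subsequence show that $Q$ is a polynomial.

For real $s$,

$$e^{-s^2/2}\,V(s,z')=\big(A(s)e^{-s^2/2}-\omega\big)\,Q(s).$$

The left side has an expansion (4) with square-summable complex coefficients, so it tends to zero as $s\to\infty$. The bracket tends to $-\omega$. Hence $Q=0$. Thus $V(\cdot,z')$ vanishes identically for uncountably many $z'$, which proves $v=0$.

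*Step 4: prediction.* By Step 3, the functions $k(\cdot,x)$ with $x\in\Gamma$ span a dense subspace of $\mathcal H$. Each neighbourhood of a point of $\Gamma$ contains infinitely many inputs. By averaging over them, any $h\in\mathcal H$ can be approximated by finite sums $\sum_iv_ik(\cdot,x_i)$ with $\|\mathbf v\|$ arbitrarily small. Taking $h=k(\cdot,x_\star)$ gives $\sigma^2_{\star|y}\to0$.

Since $u=1$ at the inputs, $\mathbf 1^\top\mathbf v=\langle u,\sum_iv_ik(\cdot,x_i)\rangle$. So (5) gives $M\le\|u\|^2$, and the choice $h=u$ gives $M\to\|u\|^2$. For the same reason,

$$|g-(1-u(x_\star))|=|\langle u,c\rangle|\le\|u\|\,\sigma_{\star|y}\to0.$$

This proves (15). If $\sigma^2>0$ and finitely many inputs lie off $\Gamma$, the upper bound on $M$ and the last inequality remain valid with $\|u\|^2$ replaced by $\|u\|^2+\sigma^{-2}\sum_i(1-u(x_i))^2$.

Finally, let $p_\pm$ be the densities of $\mathbf y$ for $\alpha=\pm1$. The corresponding optimal predictors are $\mathbf w^\top\mathbf y\pm g$. The average of the two MSEs of any predictor is therefore at least

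$$g^2\int\min(p_+,p_-)=2\Phi(-\sqrt M)\,g^2,$$

which proves (16). ∎

## 5 Examples

### 5.1 Clustered and random inputs

Let $N$ noise-free inputs on the line merge at the origin. Passing to divided differences shows that $M$ converges to the least squared norm of a function matching the first $N$ Taylor coefficients of the constant 1. By (4) and the expansion $1=e^{-x^2/2}\sum_jx^{2j}/(2^jj!)$,

$$M\to\sum_{0\le2j<N}\binom{2j}j4^{-j}\sim\sqrt{\frac{2N}\pi}.$$

Estimation from such derivative data is studied by Dette and Zhigljavsky (2021). Together with (7) and (8), this proves that the largest noise-free gap on the line is of exact order $N^{-1/2}$. For $N=1$, the lower bound in (7) equals $1+\sigma^2$, so the dependence of the upper bound on the noise is also of the right order.

Next let $\sigma^2>0$, and draw the inputs independently from any distribution on the line with infinite support. Small neighbourhoods of any $m$ support points receive infinitely many inputs, so at least $m$ eigenvalues of $\mathbf K$ diverge. Hence $D\to\infty$ and $\sup_{x_\star}\Delta\to0$ almost surely. In the plane, Result 3 gives $\Delta\to\infty$ almost surely for inputs drawn uniformly from $\Gamma$.

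### 5.2 Sinusoidal mean

Since (6) controls $|c|$, it also covers other mean functions. Take $m_\alpha(x)=\alpha_1\cos\omega x+\alpha_2\sin\omega x$ with known frequency. The added term in the HCRB is now $\mathbf g^\top\mathbf M^{-1}\mathbf g$. Here $\mathbf M$ is the Fisher information of $(\alpha_1,\alpha_2)$, and $\mathbf g$ holds the real and imaginary parts of

$$e^{i\omega x_\star}-\sum_jw_je^{i\omega x_j}=\frac{e^{\omega^2/2}}{\sqrt{2\pi}}\int c(t)e^{i\omega t}\,dt.$$

Thus $\Delta\le290^2e^{\omega^2}/\lambda_{\min}(\mathbf M)$ for every test point and every design with invertible $\mathbf M$.

### 5.3 Matérn covariance

The dependence on the dimension disappears for Matérn covariances.

**Result 4.** *Let $k$ be a unit-variance Matérn covariance on $\mathbb R^d$. There is a constant $C$, depending only on $d$ and the smoothness, such that*

$$\frac1M\le\sup_{x_\star}\Delta(x_\star)\le\frac CM$$

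*for all inputs and all $\sigma^2\ge0$.*

The proof is given in Appendix C.

## 6 Discussion

We have determined when the predictive variance can stand in for the HCRB, up to a bounded factor, regardless of the design. For the SE covariance and $N$ noise-free observations, the worst relative gap is of order $N^{-1/2}$ on the line. It tends to infinity in every fixed dimension $d\ge2$, and it is of order $N$ when the dimension is unrestricted. With two or more input variables, a small predictive variance therefore gives no assurance that the correction for the mean is small.

Two quantitative questions remain open. We have not found the rate of divergence for fixed $d\ge2$. We have also not optimized the constant 290. We conjecture that it can be replaced by 1, the value approached as $x_\star\to\infty$. That would give $\sup_{x_\star}\Delta=1/M$ on the line, and the sharp noise-free inequality $\mathrm{HCRB}\le2\sigma^2_{\star|y}$. Our results concern the term that the HCRB adds, and they do not cover further errors caused by estimating the covariance.

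## Appendix A: Remaining noise-free bounds

Let $d=1$, $\sigma^2=0$ and $N\ge1$. Let $u$ be the least-norm function equal to 1 at the inputs, so that $\|u\|^2=M\ge1$. For every $h\in\mathcal H$, the Fourier form of the norm gives

$$\sqrt{2\pi}\,\|h\|^2=\frac1{2\pi}\int|\hat h(\omega)|^2e^{\omega^2/2}\,d\omega\ge\int\Big(h^2+\frac12h'^2\Big). \tag{19}$$

**The uniform bound.** The inputs divide the line into two half-lines and $N-1$ bounded intervals, of lengths $L_j$. On each of these pieces $I$, equations (9) and (11) show that $\log|F(t)|+t^2/2$ is concave. Hence

$$|F(s+t/2)\,F(s-t/2)|\le e^{-t^2/4}F(s)^2\qquad(s\pm t/2\in I).$$

Integrating over $s$ and $t$ gives $(\int_I|F|)^2\le2\sqrt\pi\int_IF^2$. The Cauchy–Schwarz inequality gives the same bound with $|I|$ in place of $2\sqrt\pi$. By (19), $\int F^2\le\sqrt{2\pi}$. Summing over the pieces and applying the Cauchy–Schwarz inequality again,

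$$\frac{g^2}{\sigma^2_{\star|y}}\le\frac1{2\pi}\Big(\int|F|\Big)^2\le\frac1{\sqrt{2\pi}}\Big(4\sqrt\pi+\sum_j\min\{L_j,2\sqrt\pi\}\Big).$$

With boundary values 1, the minimum of $\int(h^2+h'^2/2)$ is $1/\sqrt2$ on a half-line and $\sqrt2\tanh(L/\sqrt2)$ on an interval of length $L$. Applying (19) to $u$ therefore gives

$$\sqrt\pi\,M\ge1+\sum_j\tanh(L_j/\sqrt2).$$

We also have $\min\{L,2\sqrt\pi\}\le3.6\tanh(L/\sqrt2)$. By concavity and monotonicity, it suffices to check this at $L=2\sqrt\pi$. Combining these bounds,

$$\frac{g^2}{\sigma^2_{\star|y}}\le\frac{4\sqrt\pi+3.6(\sqrt\pi M-1)}{\sqrt{2\pi}}\le1.4+2.6M. \tag{20}$$

In particular, $\Delta\le4$.

**The lower bound on $M$.** Consider the components of $\{u>1/2\}$ that contain inputs, and let $R_j$ be their lengths. By (19), $\sum_jR_j\le4\sqrt{2\pi}M$. Each component contributes at least

$$\frac1{\sqrt2}\int|(u^2)'|\ge\frac3{2\sqrt2}>1$$

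to the right side of (19), so there are at most $\sqrt{2\pi}M$ of them.

Apply (14) to $h=u-1$ at an endpoint of a component, where $|h|=1/2$, with $B=\sqrt M+1\le2\sqrt M$. The component contains at most $eR_j^2+\log(16M)$ inputs. Since $\log(16M)\le M\log16$,

$$N\le32\pi eM^2+\sqrt{2\pi}\,M\log(16M)\le17^2M^2. \tag{21}$$

Together with Result 1, this proves (8) without noise.

## Appendix B: Extension to noisy data

Let $\sigma^2>0$. By continuity, we may assume that the inputs and $x_\star$ are distinct. Draw a random subset $S\subset\{1,\dots,N\}$ with probabilities

$$\mathbb P(S)=\frac{\sigma^{2(N-|S|)}\det\mathbf K_S}{\det\boldsymbol\Sigma}.$$

Expanding $\det(\boldsymbol\Sigma+\mathbf a\mathbf b^\top)$ in principal minors of $\mathbf K+\mathbf a\mathbf b^\top$, and using the matrix determinant lemma, gives

$$\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf a=\mathbb E\big[\mathbf b_S^\top\mathbf K_S^{-1}\mathbf a_S\big].$$

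This identity is known from determinantal sampling (Mutný et al., 2020). It implies

$$c=\mathbb E\,c_S,\qquad\sigma^2_{\star|y}=\mathbb E\,\sigma_S^2,\qquad g=\mathbb E\,g_S,\qquad M=\mathbb E\,M_S,$$

where the subscript denotes the noise-free quantity for the inputs in $S$. For the empty set, $c_S=k(\cdot,x_\star)$, $\sigma_S=g_S=1$ and $M_S=0$, so (6), (20) and (21) hold there too.

Now (6) follows from $\mathbb E\,\sigma_S\le\sigma_{\star|y}$. By (20) and the Cauchy–Schwarz inequality, $g^2\le(1.4+2.6M)\sigma^2_{\star|y}$. With (5), this gives $\Delta\le4+1.4\sigma^2$.

The generating function of $|S|$ is $\det(\sigma^2\mathbf I+z\mathbf K)/\det\boldsymbol\Sigma$. Thus $|S|$ is a sum of independent Bernoulli variables, with $\mathbb E|S|=D$ and $\mathbb E|S|^2\le D^2+D$. Result 1 gives $M\le D$. Finally, (21) and Hölder's inequality give

$$17M\ge\mathbb E\sqrt{|S|}\ge\frac{(\mathbb E|S|)^{3/2}}{(\mathbb E|S|^2)^{1/2}}\ge\frac D{\sqrt{1+D}}.$$

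## Appendix C: Proof of Result 4

We use the exponential weights of Combes and Thomas (1973). Related decay estimates for quasi-uniform inputs are due to Hangelbroek et al. (2010).

The lower bound follows by letting $x_\star\to\infty$. Since $g=\int c\,/\int k$, the upper bound follows from $\int|c|\le C'\sigma_{\star|y}$. The averaging argument of Appendix B applies to this kernel too, so we may take $\sigma^2=0$. After translation and rescaling, $x_\star=0$ and $\hat k(\omega)\propto(1+\|\omega\|^2)^{-s}$ with $s>d/2$.

Write $c=k*\nu$, where $\nu=\delta_0-\sum_iw_i\delta_{x_i}$. For $\eta\in\mathbb R^d$, let $k_\eta$, $c_\eta$ and $\nu_\eta$ denote these objects multiplied by $e^{\eta^\top t}$. Then $c_\eta=k_\eta*\nu_\eta$ and $\hat k_\eta(\omega)=\hat k(\omega+i\eta)$. There is an $\eta_0>0$, depending only on $s$, such that $|\hat k_\eta-\hat k|\le\hat k/2$ whenever $\|\eta\|\le\eta_0$.

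Because $c$ vanishes at the inputs,

$$\sigma^2_{\star|y}=\int c_\eta\,d\nu_\eta=(2\pi)^{-d}\int\operatorname{Re}\hat k_\eta\,|\hat\nu_\eta|^2\ge\frac12(2\pi)^{-d}\int\hat k\,|\hat\nu_\eta|^2.$$

Plancherel's theorem now gives $\int c_\eta^2\le\frac92\hat k(0)\,\sigma^2_{\star|y}$. Summing over the $2d$ choices of $\eta$ of length $\eta_0$ along the coordinate axes,

$$\int e^{2\eta_0\|t\|_\infty}c(t)^2\,dt\le9d\,\hat k(0)\,\sigma^2_{\star|y}.$$

The Cauchy–Schwarz inequality completes the proof. ∎
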